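# A Short Proof of the Estimation and Selection Guarantee for PrAda-GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Jia, Ma, Li and Wang (2025) bounds the parameter error and the redundant weights of PrAda-GAN, a private Wasserstein GAN with a group lasso penalty. We obtain both bounds together from one deterministic comparison, with the same penalty level and the same rate. The theorem is false as printed, so some repair is unavoidable. Given the three facts that the original proof imports, our comparison yields its full conclusion in a few lines. We also give a complete proof that assumes none of these facts, under explicit regularity conditions, and show by example that no condition can be deleted. Finally, we disprove the companion sparse Wasserstein rate and prove a corrected version.

## 1 Introduction

Private synthetic tables are more useful when the generator captures the dependence among their columns. PrAda-GAN (Jia et al. 2025) generates the columns one at a time and penalizes the weights that link each column to its predecessors. Theorem 1 of that paper states that the trained parameter approaches the optimal set, and that the weights outside the true Bayes network vanish, both at a polynomial rate.

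The original proof makes two passes. The first compares the estimator with its projection onto the optimal set, using chaining and Young's inequality. The second repeats the comparison with a pruned projection and substitutes the first bound. The proof also applies Łojasiewicz's inequality to the Wasserstein distance, which need not be analytic in the parameter even when the generator is.

In this paper, we make one comparison, with the optimal parameter of smallest penalty. It gives a pathwise inequality that is linear in both errors. We apply Łojasiewicz's inequality to a Fourier discrepancy, which is analytic and is dominated by the Wasserstein distance. Our contributions are:

- We give a single-comparison proof of both bounds (Lemma 1). It recovers the original conclusion, with the same exponent and dependence on the dimension, wherever the facts imported by the original proof hold (Corollary 1).
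- We prove the theorem from explicit conditions on the model, without any lemma from the original paper or its predecessors (Theorem 1). The printed statement is false, and each condition we add excludes a counterexample (Section 5).
- We show that Theorem 2 of Jia et al. fails even under these conditions (Proposition 1), and prove a version with blockwise discriminators (Theorem 2).

Section 2 discusses earlier work and Section 3 describes the method. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Work

**Group Lasso for Analytic Networks.** The closest argument is due to Dinh and Ho (2020), for least squares regression. Two of our ideas are theirs: using Łojasiewicz's inequality in place of identifiability, and pruning an optimal parameter by setting the irrelevant inputs to zero. Their proof has the two-pass form described above. Wang, Huang and Ma (2024) carried this approach to conditional Wasserstein GANs, and Jia et al. build on their lemmas.

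**Wasserstein GANs and Graphical Models.** We handle the discriminator's approximation error in the standard way (Huang et al. 2022). Our Fourier discrepancy is a localized maximum mean discrepancy. Such discrepancies, and their domination by the Wasserstein distance, are treated by Sriperumbudur et al. (2010). Feizi et al. (2017) and Zhu, Jiao and Tse (2019) showed, for quadratic cost, that an unrestricted discriminator slows convergence even for linear generators. Proposition 1 is in the same spirit. Ding, Daskalakis and Feizi (2020) study local discriminators for Bayes networks, and Theorem 2 uses the simplest form of that idea.

## 3 The Method

### 3.1 Problem Definition

Let $X_1,\dots,X_n\sim P$ and $Z_1,\dots,Z_n\sim Q$ be independent vectors in $\mathbb R^d$, with empirical laws $\hat P$ and $\hat Q$. The noise law $Q$ has independent coordinates. Norms are Euclidean, $\mathcal W$ is the 1-Wasserstein distance, and $\mu f=\int f\,d\mu$. We write $\mathrm{Lip}_1$ for the class of 1-Lipschitz functions on $\mathbb R^d$.

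### 3.2 Generators and Bayes Network

The generator $x=g_\theta(z)$ is defined recursively by
$$
x^j=g^j_\theta(x^{1:j-1},z^j)=\tilde g^j_{\xi_j}\big(\mathbf W_j^\top[x^{1:j-1},z^j]\big),\qquad j\in[d],
$$
where $\theta=(\xi_j,\mathbf W_j)_{j\in[d]}$ ranges over $\mathcal G\subset\mathbb R^p$. Let $P_\theta$ and $\hat P_\theta$ be the images of $Q$ and $\hat Q$ under $g_\theta$. Put
$$
\Theta=\operatorname*{argmin}_{\theta\in\mathcal G}\mathcal W(P_\theta,P),\qquad r(\theta)=\min_{\theta'\in\Theta}\|\theta-\theta'\|.
$$

For $k<j$, the row $\mathbf W_j^k$ carries the influence of $x^k$ on $x^j$. Given parent sets $\Pi_j\subset[j-1]$, the penalty and its redundant part are
$$
L(\theta)=\sum_{j}\sum_{k<j}\|\mathbf W_j^k\|,\qquad S(\theta)=\sum_{j}\ \sum_{k<j,\ k\notin\Pi_j}\|\mathbf W_j^k\|.
$$
The pruning map $\kappa$ sets the rows appearing in $S$ to zero, so $L(\kappa\theta)=L(\theta)-S(\theta)$.

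### 3.3 Private Training with Feature Selection

For a discriminator class $\mathcal F$, define
$$
D(\theta)=\sup_{f\in\mathcal F}(\hat Pf-\hat P_\theta f),\qquad A=\sup_{f\in \mathrm{Lip}_1}\inf_{f'\in\mathcal F}\|f-f'\|_\infty,
$$
and suppose $A<\infty$. PrAda-GAN approximately minimizes $D+\lambda L$ by private gradient steps and returns $\hat\theta\in\mathcal G$. As in the original analysis, the algorithm and its privacy noise enter only through an optimization error $\mathcal E$. The results therefore concern every measurable output that satisfies Assumption 2 below.

## 4 Theoretical Guarantees

### 4.1 Assumptions

Assumptions 1–4 correspond to those of Jia et al.

**Assumption 1 (Bayes Network).** Under $P$, the conditional law of $X^j$ given $X^{1:j-1}$ depends only on $X^{\Pi_j}$.

**Assumption 2 (Effective Private Optimization).** The functions in $\mathcal F$ are $K$-Lipschitz for a fixed $K$, and for a deterministic $\mathcal E\ge0$,
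$$
D(\hat\theta)+\lambda L(\hat\theta)\le\inf_{\theta\in\mathcal G}\{D(\theta)+\lambda L(\theta)\}+\mathcal E. \tag{1}
$$

The printed assumption evaluates the left side at the final discriminator and states no Lipschitz bound. The original proof, however, treats that discriminator as a maximizer and bounds $D$ by the empirical Wasserstein distance plus $A$. Assumption 2 supplies what these two steps need.

**Assumption 3 (Finite Moment).** $\mathbb E\|X\|^3<\infty$.

This is weaker than the original tail condition.

**Assumption 4 (Analytic Generator).** For each $z$, the map $\theta\mapsto g_\theta(z)$ is real analytic on $\mathbb R^p$.

If $z^j=1$ and the rows of $\mathbf W_j$ are $0,\dots,0,u$, then the $j$-th output is $\tilde g^j_{\xi_j}(u)$. Hence $\tilde g^j$ is analytic in $(\xi_j,u)$. It follows that $g^j$ and $g$ are jointly analytic in their parameters and inputs.

The last assumption is not in the printed theorem.

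**Assumption 5 (Regular Model).**

1. $\mathcal G$ is a product of compact intervals, and the intervals of the penalized weights contain $0$. Coordinates whose interval is a point are treated as constants.
2. $P=P_\theta$ for some $\theta\in\mathcal G$.
3. $P$ has a Lebesgue density.
4. One of the following holds.
   - **(B)** $Q$ has bounded support.
   - **(G)** $Q$ is standard Gaussian, and $g_\theta$ is a diffeomorphism of $\mathbb R^d$ for all $\theta$ near $\mathcal G$.

Case (B) allows any analytic network with uniform noise. Case (G) includes additive noise generators $g^j_\theta=m^j_\theta(x^{1:j-1})+z^j$, the form of the data in the simulations of Jia et al. No identifiability is required.

### 4.2 Parameter Estimation and Feature Selection

Constants hidden by $\lesssim$ may depend on the model $(g,\mathcal G,P,Q)$ and on $K$, but not on $n$, $\mathcal F$ or $\mathcal E$.

**Theorem 1.** *Let Assumptions 1–5 hold, and take $\lambda=d^{-1}\psi^{1/2}$, where*
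$$
\psi=(\sqrt d+\log n)\,n^{-1/d}+\mathcal E+A.
$$
*There is a constant $a>2$, depending only on the model, such that*
$$
\mathbb E\big[r(\hat\theta)\big]+\frac1d\,\mathbb E\big[S(\hat\theta)\big]\lesssim\psi^{\frac1{2(a-1)}}. \tag{2}
$$

This contains both conclusions of the original theorem. The selection bound holds here for the sum over all $j$, whereas the original states it for each $j$ separately.

The core of the proof is the following deterministic statement.

**Lemma 1 (Single Comparison).** *Let (1) hold with $\lambda=\sqrt\psi/d$, and let $\theta'\in\Theta$ be nearest to $\hat\theta$. Suppose that $\theta^*\in\mathcal G$, $c>0$, $a>1$ and $\zeta\ge0$ satisfy*
$$
L(\theta^*)\le L(\kappa\theta'),\qquad c\,r(\hat\theta)^a\le D(\hat\theta)-D(\theta^*)+\zeta. \tag{3}
$$
*Then*
$$
r(\hat\theta)+\frac{S(\hat\theta)}d\le2\Big(\frac{2\sqrt\psi}{c}\Big)^{\frac1{a-1}}+\frac{\zeta+\mathcal E}{\sqrt\psi}. \tag{4}
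$$

The original proof takes an error bound, a pruning property and a uniform deviation bound from the literature. If these are granted, Lemma 1 replaces that whole proof.

**Corollary 1.** *Let (1) hold with $\lambda=\sqrt\psi/d$ and $\psi\le1$. In place of Assumptions 1–5, suppose that for some $a>2$ and $c,C>0$:*

- *$c\,r(\theta)^a\le\mathcal W(P_\theta,P)-\min_{\vartheta\in\mathcal G}\mathcal W(P_\vartheta,P)$ for all $\theta\in\mathcal G$;*
- *$\kappa(\Theta)\subset\Theta$;*
- *$\mathbb E\sup_{\theta\in\mathcal G}|D(\theta)-\mathcal W(P_\theta,P)|\le C\psi$.*

*Then (2) holds with the same $a$ and with the constant $2(2/c)^{1/(a-1)}+2C+1$.*

Theorem 1 concerns a fixed model. Corollary 1 also allows misspecification. It allows $d$ to grow with $n$ whenever $a,c,C$ are uniform, which is how the original proof treats them.

### 4.3 Convergence Leveraging Sparsity

The two-step version of PrAda-GAN fixes at zero each penalized row whose norm in $\hat\theta$ is at most $\tau$. It then minimizes $D$ over the resulting set $\bar{\mathcal G}\subset\mathcal G$, up to an error $\bar{\mathcal E}$, and returns $\bar\theta$. Theorem 2 of Jia et al. asserts that
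$$
\mathbb E\,\mathcal W(P_{\bar\theta},P)\lesssim(\sqrt d+\log n)\,n^{-1/s}+\bar{\mathcal E}+A, \tag{5}
$$
where $s$ is the size of the largest ancestor set. This fails even for independent coordinates.

**Proposition 1.** *Let $1\le s\le d-2$. Let $P=Q$ be uniform on $[0,1]^d$, and let $g_\xi(z)=z+\xi e_1$ for $\xi\in[-1,1]$. Take $\mathcal F=\mathrm{Lip}_1$ and $\bar{\mathcal E}=n^{-1/s}$. Then some $\bar{\mathcal E}$-minimizer $\bar\xi$ of $D$ satisfies, for large $n$,*
$$
\mathbb E\,\mathcal W(P_{\bar\xi},P)\gtrsim n^{-\frac1{2s}-\frac1{2(d-1)}}.
$$

This model satisfies our assumptions, and thresholding leaves it unchanged. Since $d-1>s$, the lower bound contradicts (5). The cause is that the discriminator still sees all $d$ coordinates at once.

To repair this, let $B$ range over the connected components of the retained graph, and let $\pi_B$ set the coordinates outside $B$ to zero. Define
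$$
\bar D(\theta)=\sum_B\ \sup_{f\in\mathcal F}\,(\hat P-\hat P_\theta)(f\circ\pi_B).
$$
Call a parent $k\in\Pi_j$ *essential* if $X^j$ and $X^k$ are not conditionally independent given the other coordinates of $X^{1:j-1}$.

**Theorem 2.** *Assume the setting of Theorem 1 with case (B), $d\ge2$, $\psi\to0$, and all parents essential. Let $s\ge2$ bound the sizes of the connected components of the Bayes network. There is $\tau>0$ such that every $\bar{\mathcal E}$-minimizer $\bar\theta$ of $\bar D$ over $\bar{\mathcal G}$ satisfies (5) for large $n$.*

This differs from the printed claim in two ways. The second-stage objective is changed, and a component can be larger than every ancestor set.

## 5 Counterexamples

Each example satisfies the printed assumptions, violates exactly one of our additions, and contradicts (2) for every $a>2$. Unless stated otherwise, $d=1$, the noise is uniform on $[0,1]^d$, $\mathcal F=\mathrm{Lip}_1$, and unlisted parameters are constants. We take $\mathcal E=n^{-1/4}$, so $\psi\asymp n^{-1/4}$.

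**No density.** Let $d=2$, $g^1\equiv1$ and $g^2=wx^1+z^2$ with $w\in[0,1]$. Let $P$ be the law at $w=1$. Then $\Pi_2=\emptyset$ is valid and $\Theta=\{1\}$. Thus $r+S=(1-w)+w=1$ throughout $\mathcal G$, and no estimator at all satisfies both printed bounds.

**Uncontrolled discriminator.** Let $g_\xi(z)=z+\xi$ with $\xi\in[0,1]$, and let $P=Q$. The output $\xi=1$ has $r=1$, yet it satisfies the printed optimization inequality with the final discriminator $f=0$. It also satisfies (1) if $\mathcal F$ consists of all Lipschitz functions, because then $D\equiv\infty$ almost surely for $n\ge2$.

The remaining examples share a construction. Suppose deterministic points $\xi_n$ satisfy $\mathbb E[D(\xi_n)-\inf D]=O(n^{-1/2})$. Output $\xi_n$ when it satisfies (1), and another point satisfying (1) otherwise. By Markov's inequality, the output is $\xi_n$ with probability tending to one. So (2) fails if $n^\epsilon r(\xi_n)\to\infty$ for every $\epsilon>0$.

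All data and generated laws below are supported in a fixed interval. Fact (F2) of Appendix A therefore gives $\mathbb E D(\xi_n)\le\mathcal W(P_{\xi_n},P)+O(n^{-1/2})$. Also, $D\ge0$.

**No compactness.** Let $g_\xi(z)=z+\xi e^{-\xi^2}$ with $\xi\in\mathbb R$, and let $P=Q$. Then $\Theta=\{0\}$. Take $\xi_n=n$, for which $\mathcal W(P_{\xi_n},P)=ne^{-n^2}$.

**Misspecification.** Let $g_\xi\equiv\xi\in[-1,1]$, and let $P$ have density $q(x)\propto e^{-1/|x|}$ on $[-1,1]$. The function $m(\xi)=\mathcal W(P_\xi,P)=\mathbb E|X-\xi|$ has $m'(0)=0$ and $m''=2q$. So $\Theta=\{0\}$, and $m(\xi_n)-m(0)=O(1/n)$ at $\xi_n=1/\log n$. The construction applies because $\sup_\xi|D(\xi)-m(\xi)|\le\mathcal W(\hat P,P)$.

**Gaussian noise without invertibility.** Let $b$ be smooth, even, positive on $(-\frac12,\frac12)$ and zero elsewhere, with $\int b^2=1$. Then $\omega(t)=e^{-t^2/2}(b*b)(t)$ is the characteristic function of a Gaussian convolution $Y$. The density of $Y$ is positive and analytic. Hence $Y$ has the law of $T(Z)$, where $Z\sim N(0,1)$ and the quantile transform $T$ is analytic.

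Let $g_\xi(z)=\cos(\xi T(z))$ with $\xi\in[\frac12,1]$, and let $P$ be the law at $\xi=1$. Since $\omega(k\xi)=0$ for $|k|\ge2$, the variable $\xi Y \bmod 2\pi$ has density $(1+2\omega(\xi)\cos u)/(2\pi)$. Comparing means, and bounding the total variation distance, gives
$$
\omega(\xi)\le\mathcal W(P_\xi,P)\le2\omega(\xi).
$$
Thus $\Theta=\{1\}$. For large $n$, choose $\xi_n$ with $\omega(\xi_n)=1/n$. All derivatives of $\omega$ vanish at $1$, so $1-\xi_n$ decays more slowly than every power of $n$.

## 6 Conclusion

One comparison gives both the estimation and the selection guarantee for PrAda-GAN, and an analytic Fourier discrepancy supplies the error bound that the comparison needs. The printed hypotheses are insufficient. None of our additions can be deleted, although some may be weakened. In particular, we do not settle the case of non-invertible tanh networks with Gaussian noise.

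## Appendix A: Proofs

We use the following classical facts.

- **(F1)** Łojasiewicz's inequality (Bierstone and Milman 1988, §6). Let $H$ be real analytic near a compact box $\mathcal G$, with nonempty zero set $V$ in $\mathcal G$. Then $\operatorname{dist}(\theta,V)^b\le C|H(\theta)|$ on $\mathcal G$ for some $b,C>0$. Since $\mathcal G$ is bounded, $b$ may be increased at the cost of changing $C$.
- **(F2)** Empirical measures (Fournier and Guillin 2015, Theorem 1). Let $\mu$ be a law on $\mathbb R^m$, and let $\hat\mu$ be the empirical law of $n$ independent draws. Then $\mathbb E\,\mathcal W(\hat\mu,\mu)\le C_m(\int\|x\|^3d\mu)^{1/3}\epsilon_n$. Here $\epsilon_n$ is $n^{-1/2}$ for $m=1$, $n^{-1/2}\log(1+n)$ for $m=2$, and $n^{-1/m}$ for $m\ge3$.
- **(F3)** Integrating a jointly analytic function in some of its variables against a finite, compactly supported measure gives an analytic function of the others. An analytic function on $\mathbb R^m$ that vanishes on a set of positive measure vanishes identically.

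Under Assumption 5, $\Theta=\{\theta\in\mathcal G:P_\theta=P\}$. In case (G), the analytic inverse function theorem shows that $g_\theta^{-1}(x)$ is jointly analytic in $(\theta,x)$. By change of variables, $P_\theta$ then has a positive, jointly analytic density $p_\theta(x)$.

### A.1 Proof of Theorem 1

**Proof of Lemma 1.** Write $r=r(\hat\theta)$ and $S=S(\hat\theta)$. The function $L\circ\kappa$ sums the norms of at most $d^2$ rows, so it is $d$-Lipschitz by Cauchy–Schwarz. Thus
$$
L(\theta^*)\le L(\kappa\theta')\le L(\kappa\hat\theta)+dr=L(\hat\theta)-S+dr.
$$
By (3), and by (1) applied at $\theta^*$,
$$
c\,r^a\le\zeta+\mathcal E+\lambda\big(L(\theta^*)-L(\hat\theta)\big)\le\zeta+\mathcal E+\sqrt\psi\,(r-S/d).
$$
Put $r_0=(2\sqrt\psi/c)^{1/(a-1)}$. Then $c\,r^a\ge2\sqrt\psi\,(r-r_0)$: the right side is nonpositive if $r\le r_0$, and $c\,r^{a-1}\ge2\sqrt\psi$ otherwise. Substituting this and dividing by $\sqrt\psi$ gives (4). ∎

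**Proof of Corollary 1.** Condition (3) holds with $\theta^*=\kappa\theta'\in\Theta$ and $\zeta=2\sup_\theta|D(\theta)-\mathcal W(P_\theta,P)|$. Take expectations in (4) and use $\sqrt\psi\le\psi^{1/(2(a-1))}$. ∎

The next two lemmas let us verify (3) under the assumptions of Theorem 1.

**Lemma 2 (Pruning).** *If $\theta\in\Theta$, then $\kappa\theta\in\Theta$.*

**Proof.** Fix $j$ and $t\in\mathbb R$. Split $x^{1:j-1}$ into parents $u$ and non-parents $v$, and set
$$
k(u,v)=\mathbb E\exp\big(it\,g^j_\theta(u,v,Z^j)\big).
$$
Since $P_\theta=P$, this is a version of $\mathbb E[e^{itX^j}\mid X^{1:j-1}]$. By Assumption 1, it agrees almost surely with a function of $u$ alone. The law of $X^{1:j-1}$ has a density, so by Fubini's theorem $k(u,v)=k(u,v')$ on a set of triples $(u,v,v')$ of positive Lebesgue measure.

In case (B), $k$ is analytic by (F3). In case (G), $k$ is continuous and the set has full measure, because the density is positive. In either case the identity holds everywhere.

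Now take $v'=0$. Since $g^j_\theta(u,0,z^j)=g^j_{\kappa\theta}(u,v,z^j)$ and $t$ was arbitrary, $\theta$ and $\kappa\theta$ define the same conditional law at every step $j$. Hence $P_{\kappa\theta}=P$. Also $\kappa\theta\in\mathcal G$ by Assumption 5. ∎

**Lemma 3 (Error Bound).** *The set $\Theta$ is compact. There are $c>0$ and $a>2$, depending only on the model, such that almost surely*
$$
c\,r(\theta)^a\le\mathcal W(\hat P_\theta,P)+\mathcal W(\hat Q,Q)\qquad\text{for all }\theta\in\mathcal G.
$$

**Proof.** Let $U$ be a small bounded open neighborhood of $\mathcal G$. Take a smooth, compactly supported, 1-Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on a ball. In case (B), choose the ball to contain the support of $P_\theta$ for every $\theta\in U$. Define
$$
f_t(x)=\chi(x)e^{i\langle t,x\rangle},\qquad H(\theta)=\int_{\|t\|\le1}|P_\theta f_t-Pf_t|^2\,dt.
$$
In case (B), $P_\theta f_t=\int e^{i\langle t,g_\theta(z)\rangle}Q(dz)$. In case (G), $P_\theta f_t=\int e^{i\langle t,x\rangle}p_\theta(x)\,\chi(x)dx$. By (F3), $P_\theta f_t$ is analytic on $U\times\mathbb R^d$, and so $H$ is analytic on $U$.

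If $H(\theta)=0$, then $P_\theta f_t=Pf_t$ for all $t$, by (F3). Uniqueness of Fourier transforms shows that $P_\theta$ and $P$ agree on the ball. They then agree everywhere, because the ball carries both laws in case (B) and both densities are analytic in case (G).

Thus $\Theta$ is the zero set of $H$ in $\mathcal G$, and it is compact. By (F1), for some $a>2$,
$$
r(\theta)^a\lesssim H(\theta)^{1/2}\lesssim\sup_{\|t\|\le1}\Big\{\big|(\hat P_\theta-P)f_t\big|+\big|(Q-\hat Q)(f_t\circ g_\theta)\big|\Big\}.
$$

Each $f_t$ here is 2-Lipschitz, so it remains to bound the Lipschitz constant of $f_t\circ g_\theta$ uniformly. In case (B), only a cube containing the support of $Q$ matters. In case (G), $f_t\circ g_\theta$ vanishes outside the compact set $\{g_\vartheta^{-1}(x):\vartheta\in\mathcal G,\ x\in\operatorname{supp}\chi\}$. On either set, $\nabla_zg_\theta$ is bounded uniformly over $\theta\in\mathcal G$ by continuity. ∎

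**Proof of Theorem 1.** Since $r$ and $S$ are bounded, we may assume $\psi\le1$. Let $\theta^*$ minimize $L$ over $\Theta$. Lemma 2 gives the first half of (3).

By Kantorovich–Rubinstein duality and the definitions of $A$ and $K$, any two laws $\mu,\nu$ with finite first moments satisfy
$$
\mathcal W(\mu,\nu)-2A\le\sup_{f\in\mathcal F}(\mu f-\nu f)\le K\,\mathcal W(\mu,\nu). \tag{6}
$$
Apply the lower bound to $D(\hat\theta)$ and the upper bound to $D(\theta^*)$. With Lemma 3 and the triangle inequality, this gives the second half of (3), where
$$
\zeta=2A+\mathcal W(\hat Q,Q)+(1+K)\,\mathcal W(\hat P,P)+K\,\mathcal W(\hat P_{\theta^*},P). \tag{7}
$$
Because $\theta^*$ is not random, $\hat P_{\theta^*}$ is an ordinary empirical measure of $P$. For $d\ge2$, (F2) therefore gives $\mathbb E\zeta\lesssim\psi$. Taking expectations in (4) and using $\sqrt\psi\le\psi^{1/(2(a-1))}$ proves (2).

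For $d=1$ we have $L=S=0$, and (F2) gives $\mathbb E\zeta\lesssim\sqrt\psi$. Then (1) and (3) give $\mathbb E[r(\hat\theta)^a]\lesssim\sqrt\psi$. By Jensen's inequality, (2) holds with $a+1$ in place of $a$. ∎

### A.2 Proofs for Section 4.3

**Proof of Proposition 1.** Here
$$
D(\xi)=\min_\sigma \frac1n\sum_i\|X_i-Z_{\sigma(i)}-\xi e_1\|,
$$
where $\sigma$ ranges over permutations. Let $\xi_0$ minimize $D$ on $[-1,1]$, and let $v_i$ be the difference vectors of an optimal matching at $\xi_0$. Then $\|v_i\|\ge\rho_i:=\min_k\|X_i^{2:d}-Z_k^{2:d}\|$. A union bound gives $\mathbb P(\rho_i<t)\lesssim nt^{d-1}$. Since $d\ge3$,
$$
\mathbb E\rho_i^{-1}\lesssim\int_0^\infty\min(1,nu^{1-d})\,du\lesssim n^{1/(d-1)}.
$$

For $v\ne0$ we have $\|v+he_1\|+\|v-he_1\|\le2\sqrt{\|v\|^2+h^2}\le2\|v\|+h^2/\|v\|$. Using the same matching at $\xi_0\pm h$ gives
$$
[D(\xi_0+h)-D(\xi_0)]+[D(\xi_0-h)-D(\xi_0)]\le\frac{h^2}n\sum_i\rho_i^{-1}.
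$$
Take $h=c_0n^{-1/(2s)-1/(2(d-1))}$ with $c_0>0$ small. By Markov's inequality, the right side is at most $\bar{\mathcal E}$ with probability at least $3/4$. The triangle inequality also gives $|\xi_0|\le D(\xi_0)+D(0)\le2D(0)$, which tends to $0$ in probability.

So for large $n$, with probability at least $1/2$, the right side is at most $\bar{\mathcal E}$ and both points $\xi_0\pm h$ lie in $[-1,1]$. Both brackets are then nonnegative, so both points are $\bar{\mathcal E}$-minimizers. On this event, output the one of larger modulus, for which $\mathcal W(P_{\bar\xi},P)=|\bar\xi|\ge h$. Otherwise output $\xi_0$. ∎

**Proof of Theorem 2.** If $k\in\Pi_j$, then $\mathbf W_j^k$ does not vanish anywhere on $\Theta$, because $k$ is essential. By compactness, there is $\tau>0$ such that all these rows have norm at least $2\tau$ on $\Theta$. On the event $\Omega=\{r(\hat\theta)+S(\hat\theta)<\tau\}$, thresholding therefore returns the true graph.

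Let $\zeta$ be as in (7). Since $\mathbb E\zeta+\mathcal E\lesssim\psi\to0$, inequality (4) shows that for large $n$ the event $\Omega^c$ forces $\zeta-\mathbb E\zeta\ge\tau\sqrt\psi/(2d)$. The supports are bounded, so changing one of the $2n$ samples changes $\zeta$ by $O(1/n)$. The Efron–Stein inequality then gives $\operatorname{Var}\zeta=O(1/n)$, and Chebyshev's inequality gives
$$
\mathbb P(\Omega^c)\lesssim(n\psi)^{-1}\le n^{-1/2}.
$$
As $\mathcal W(P_\theta,P)$ is bounded on $\mathcal G$ and $s\ge2$, the event $\Omega^c$ contributes $O(n^{-1/s})$ to (5).

Now let $B$ range over the true components, and let the superscript $B$ denote a marginal. Let $\Lambda$ be a Lipschitz constant for all $g_\theta$, $\theta\in\mathcal G$, on a cube containing the support of $Q$. Set
$$
\eta=\sum_B\big[\mathcal W(\hat P^B,P^B)+\Lambda\,\mathcal W(\hat Q^B,Q^B)\big].
$$
On $\Omega$, for every $\theta\in\bar{\mathcal G}$, block $B$ of $g_\theta(z)$ depends only on $z^B$. So $P_\theta$ is a product over the blocks. This includes $P$, since $\kappa\theta^*\in\bar{\mathcal G}\cap\Theta$ by Lemma 2. Coupling the blocks independently and applying (6) to each block, we obtain on $\Omega$
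$$
\begin{aligned}
\mathcal W(P_{\bar\theta},P)&\le\sum_B\mathcal W(P^B_{\bar\theta},P^B)\le\bar D(\bar\theta)+2dA+\eta\\
&\le\bar D(\kappa\theta^*)+\bar{\mathcal E}+2dA+\eta\le(1+K)\eta+\bar{\mathcal E}+2dA.
\end{aligned}
$$
By (F2), $\mathbb E\eta\lesssim n^{-1/s}\log(1+n)$, which proves (5). ∎
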